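# REFLECTED RANDOM SEARCH FOR NONREDUNDANT CONSTRAINTS: A STOPPING RULE WITHOUT INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

## Abstract

Smith and Telgen estimated that random line searches identify all $\ell$ facets of a polytope in $\mathbb R^n$, with probability $1-\alpha$, within $p_{\min}^{-1}\ln(\ell/\alpha)$ iterations, where $p_{\min}$ is the least relative facet area. They treated the hit points as independent and uniform. We prove a stopping rule, with no independence assumption, for the variant in which the search line is reflected at each constraint it meets.

Let $c_{\min}$ be the least relative volume of a pyramid spanned by the centroid and a facet. Suppose the starting density is at most a constant times the uniform one, and the mean flight time is at least the square root of the Poincaré constant. Then
$$O\!\left(\frac{\min\{n,\ \ln(e/(nc_{\min}))\}}{n\,c_{\min}}\ \ln\frac{\ell}{\alpha}\right)$$
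iterations suffice. For a nearly isotropic polytope and a suitable constant flight time, an iteration has the same order of expected cost as one line search in a general direction, apart from a one-time charge per facet. In that setting the bound has the best possible order for this algorithm when $\alpha\le1/\ell$. We also show that the original algorithm with hypersphere directions needs $\Omega(n^2)$ iterations on a cube, where the reflected one needs $O(\ln n)$.

## 1. INTRODUCTION

The nonredundant constraints of a system of $m$ linear inequalities in $n$ variables can be found exactly by solving linear programs. Clarkson [1994] showed that each program need only be about as large as the number $\ell$ of nonredundant constraints. Random methods avoid linear programming. They follow lines through the feasible region, record the constraints that the lines meet, and eventually declare the others redundant. The difficulty is to know when to stop.

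For the method of Boneh and Golan [1979] and its variants, now called hit-and-run, Smith and Telgen [1981, Theorem 6] gave the rule

$$k=\frac1{p_{\min}}\ln\frac{\ell}{\alpha}.\tag{1.1}$$

Here $k$ is the number of iterations, $\alpha$ is the permitted probability of error, and $p_{\min}$ is the least share of the surface area held by a facet. The derivation models the hit points as uniform and independent. Neither property holds in general. With coordinate directions, all four sides of an axis-parallel $1\times2$ rectangle are hit equally often. Theorem 8 below shows that dependence makes (1.1) fail even on a cube.

Later work has followed two lines. On identification itself, Berbee et al. [1987] established asymptotic correctness, and Caron, Hlynka and McDonald [1992] studied the model with fixed hit probabilities.

The other line concerns sampling. Boender et al. [1991] constructed chains whose limit is uniform on the boundary, and Dieker and Vempala [2015] bounded the mixing time of one of them under a curvature assumption. Lovász [1999] proved that hit-and-run mixes rapidly, and Kook and Vempala [2026] bounded its spectral gap in terms of the Poincaré constant. Reflected trajectories appear in the Billiard Walk of Gryazina and Polyak [2014]. Their relaxation time was bounded by Eberle and Lörler [2024]; see also Liu et al. [2026]. Janković et al. [2026] use them to sample the boundary of a polytope and prove convergence without a rate.

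A mixing bound supplies one nearly independent point per relaxation time. The ray from the centroid through a uniform interior point meets facet $i$ with probability $c_i$, the relative volume of the pyramid over that facet. Thus even one perfectly independent point per iteration, used in this way, only gives (1.1) with $c_{\min}$ in place of $p_{\min}$. The numbers $c_i$ are affine invariants. They equal the relative areas when all facets are equally far from the centroid.

Here we show that reflected search needs fewer iterations than this independent benchmark, by a factor of order
$$\frac{n}{\min\{n,\ \ln(e/(nc_{\min}))\}}.$$
The factor is $\Omega(n/\ln n)$ whenever $1/c_{\min}$ is polynomial in $n$. We assume a starting density bounded by a constant times the uniform one, and a sufficiently long mean flight time. The gain comes from using all the hits made within one relaxation time. Their expected number on each facet is classical. What must be proved is that they are not concentrated on a few trajectories that strike the same facet repeatedly. That estimate, Theorem 2, is the main new step. We know of no earlier bound of this kind.

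Section 2 describes the algorithm and proves the stopping rule, Theorem 4. Section 3 treats nearly isotropic polytopes. There an iteration has $O(n)$ line searches on average, yet costs only $O(mn)$ operations after a one-time charge per facet. The total expected number of line searches is at most a logarithmic factor above (1.1). That section also proves the two lower bounds. Section 4 discusses limitations.

## 2. THE ALGORITHM AND ITS STOPPING RULE

Let $n\ge2$, and let
$$S=\{x\in\mathbb R^n\mid a_j^Tx\le b_j,\ j=1,\dots,m\}$$
be bounded with nonempty interior. We assume that the Euclidean norms $|a_j|$ equal $1$ and that no inequality is repeated. Number the nonredundant constraints $1,\dots,\ell$, and let $F_1,\dots,F_\ell$ be their facets.

For the analysis we put the centroid of $S$ at the origin. The algorithm does not need to know it. Writing $|S|$ for volume and $|F_i|$ for area, set

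$$p_i=\frac{|F_i|}{|\partial S|},\qquad c_i=\frac{b_i|F_i|}{n|S|},\qquad L(c)=\min\Big\{n,\ \ln\frac{e}{nc}\Big\}\quad(0<c\le1/n).$$

Both the $p_i$ and the $c_i$ sum to one. Lemma 1 shows that $c_i\le1/n$.

Let $\mu$ be the uniform distribution on $S$, let $\Sigma$ be its covariance matrix, and let $\gamma$ be the standard normal distribution on $\mathbb R^n$. Norms $\|\cdot\|_q$ and inner products of functions on $S$ refer to $\mu$. The Poincaré constant $\sigma^2$ is the least number such that
$$\operatorname{Var}_\mu f\le\sigma^2\|\nabla f\|_2^2\qquad\text{for all }f\in H^1(S).$$
Linear functions give $\Sigma\preceq\sigma^2I$. The Payne–Weinberger inequality gives $\sigma\le\operatorname{diam}(S)/\pi$, and it holds for every convex body. Kannan, Lovász and Simonovits [1995] proved that, with $\mathbb B$ the unit ball,

$$\Sigma^{1/2}\mathbb B\subseteq S\subseteq(n+1)\Sigma^{1/2}\mathbb B.\tag{2.1}$$

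The algorithm is a Billiard Walk with normal velocities and no limit on the number of reflections. Its only parameter is the mean flight time $\tau$.

**Initialization:** Draw $X^0$ from a distribution with a density on $S$. Set $k=0$.

**Step 1:** Independently draw $v$ from $\gamma$ and an exponential time $T$ with mean $\tau$. Set $x=X^k$ and $t=T$.

**Step 2 (line search):** Compute
$$\lambda=\min\Big\{\frac{b_j-a_j^Tx}{a_j^Tv}\ \Big|\ a_j^Tv>0\Big\},$$
and let $i$ attain the minimum. If $\lambda<t$, label constraint $i$ nonredundant, replace $(x,v,t)$ by $(x+\lambda v,\ v-2(a_i^Tv)a_i,\ t-\lambda)$, and repeat Step 2.

**Step 3:** Set $X^{k+1}=x+tv$ and increase $k$ by one.

**Step 4:** Stop if $k$ has reached the prescribed number of iterations. Otherwise return to Step 1.

We use three classical facts about the resulting billiard flow $(x_t,v_t)$. For the first two see Cornfeld, Fomin and Sinai [1982, Chapter 6].

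(1) For almost every initial pair, the trajectory exists for all time and has finitely many hits in each bounded interval. Each hit is transversal and lies in the relative interior of a facet. Hence, almost surely, no redundant constraint is ever labeled nonredundant. The flow preserves $\mu\otimes\gamma$ and is reversed by $v\mapsto-v$. We call a trajectory *stationary* if its initial law is $\mu\otimes\gamma$.

(2) Let $y$ denote a hit point and $v$ the incoming velocity. For a stationary trajectory and any measurable $G\ge0$,

$$E\sum_{\text{hits on }F_i\text{ during }[0,t]}G(y,v)=\frac t{|S|}\int_{F_i}\!\int G(y,v)\,(a_i^Tv)_+\,\gamma(dv)\,dy.\tag{2.2}$$

In particular, the hit points have uniform intensity on $\partial S$.

(3) For a smooth vector field $w$, put $g(x,v)=w(x)^Tv$ and $Q(x,v)=v^TDw(x)v$. Between hits, $g$ has time derivative $Q$. Adding the jumps at the hits gives the virial identity

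$$g(x_t,v_t)-g(x_s,v_s)=\int_s^tQ(x_r,v_r)\,dr-2\sum_{\text{hits during }(s,t)}(a^Tv)\,a^Tw(y),\tag{2.3}$$

where $a$ is the outward normal at the hit point $y$.

To bound the number of hits on one facet by (2.3), we need a field that points outward everywhere, points strongly outward on that facet, and has small $Q$. We obtain it from optimal transport. Combining a transport map with a determinant inequality and the divergence theorem is familiar from Gromov's proof of the isoperimetric inequality. Serre [2021] used related determinant inequalities to bound collisions of hard spheres.

**Lemma 1:** *Fix $i\le\ell$ and put $\beta=nc_i$. Then $\beta\le1$, and there is a vector field $w$, smooth near $S$, such that:*

*(a) $a_j^Tw\ge0$ on $F_j$ for every $j\le\ell$, and $a_i^Tw\ge b_i$ on $F_i$;*

*(b) $\int\exp\big(\tfrac12v^TDw(x)v\big)\,\gamma(dv)\le\sqrt e$ for every $x\in S$;*

*(c) $\big(|F_i|^{-1}\int_{F_i}|w|^2\big)^{1/2}\le23\,\sigma\ln(e/\beta)$.*

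**Proof:** Let $S'=S\cap\{a_i^Tx\le0\}$. By Grünbaum [1960], a halfspace whose boundary contains the centroid holds a fraction at least $(n/(n+1))^n$ of the volume. Thus $\theta=|S'|/|S|>1/e$.

By Brenier [1991] and McCann [1997], there is a convex function $\varphi_0$ on the interior of $S$ with $\nabla\varphi_0\in S'$ and $\det D^2\varphi_0=\theta$ almost everywhere. Here $D^2\varphi_0$ is the absolutely continuous part of the distributional Hessian. The singular part is positive semidefinite.

Choose $\eta\in(0,1)$ with $\eta^n\theta\ge1/e$. Let $\zeta$ be a smooth probability density supported so close to the origin that
$$\varphi(x)=\eta^{-1}(\varphi_0*\zeta)(\eta x)$$
is defined near $S$. The set $S'$ is convex, and $\det^{1/n}$ is concave and increasing on positive semidefinite matrices. Therefore, everywhere on $S$,

$$\nabla\varphi\in S',\qquad D^2\varphi\succ0,\qquad\det D^2\varphi\ge1/e.\tag{2.4}$$

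Set $w(x)=x-\nabla\varphi(x)$. The first property in (2.4) gives (a). The integral in (b) equals $(\det D^2\varphi(x))^{-1/2}$, which gives (b).

Next, $Dw\preceq I$. Applying $1-s\le-\ln s$ to the eigenvalues of $D^2\varphi$ gives $\operatorname{div}w\le1$. By (a) and the divergence theorem, $b_i|F_i|\le|S|$, that is, $\beta\le1$. For $q\ge2$ we also have
$$\operatorname{div}(|w|^qw)=|w|^q\operatorname{div}w+q|w|^{q-2}w^TDw\,w\le(q+1)|w|^q.$$
A second use of (a) and the divergence theorem gives

$$\frac1{|F_i|}\int_{F_i}|w|^q\le\frac{q+1}\beta\,\|w\|_q^q.\tag{2.5}$$

It remains to bound $\|w\|_q$. Write $w=\nabla u$, where $u=|x|^2/2-\varphi+\text{const}$ has median zero. The function $f=|u|^{q/2}\operatorname{sgn}u$ also has median zero. A mean and a median differ by at most the standard deviation, so $\|f\|_2^2\le2\operatorname{Var}_\mu f$. The Poincaré and Hölder inequalities then give
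$$\|u\|_q^q\le\tfrac12q^2\sigma^2\|u\|_q^{q-2}\|w\|_q^2,$$
and hence $\|u\|_q\le q\sigma\|w\|_q/\sqrt2$.

Since $D^2u\preceq I$ and $\nabla\varphi(x)=x-w(x)\in S$, Taylor's formula gives
$$|w(x)|^2\le2\big(u(x)-u(\nabla\varphi(x))\big).$$
By (2.4), $\nabla\varphi$ maps $S$ injectively into $S$ with Jacobian at least $1/e$. Thus $\|u\circ\nabla\varphi\|_q\le e^{1/q}\|u\|_q$, and
$$\|w\|_q^2\le\big\||w|^2\big\|_q\le2(1+\sqrt e)\|u\|_q\le4q\sigma\|w\|_q.$$
So $\|w\|_q\le4q\sigma$.

Finally take $q=2\ln(e/\beta)\ge2$. Then $(q+1)^{1/q}\le\sqrt3$ and $\beta^{-1/q}\le\sqrt e$. Since $8\sqrt{3e}<23$, (2.5) implies (c). ∎

Let $h_i$ be the probability that one iteration started from $\mu$ identifies constraint $i$.

**Theorem 2:** *If $\tau\ge\sigma$, then for every $i\le\ell$,*

$$h_i\ge\frac{n\,c_i}{2500\,L(c_i)}.\tag{2.6}$$

**Proof:** Put $\beta=nc_i$ and $\Lambda=\ln(e/\beta)\ge1$. Consider a stationary trajectory on the time interval $[0,\sigma]$. Let $w$ be any smooth field satisfying Lemma 1(a), and let $\omega$ be the root mean square of $|w|$ on $F_i$. Note that $\omega\ge b_i$.

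At a hit $y\in F_i$, write the incoming velocity as $\xi a_i+v'$ with $v'\perp a_i$. Call the hit *regular* if
$$1\le\xi\le2,\qquad|w(y)^Tv'|\le2\omega,\qquad|v'|^2\le4(n-1).$$
Let $N$ be the number of regular hits.

Under the measure on the right of (2.2), once normalized, $y$, $\xi$ and $v'$ are independent. The point $y$ is uniform on $F_i$, and $v'$ is standard normal in $a_i^\perp$. By Markov's inequality, each of the last two conditions fails with probability at most $1/4$. Hence

$$E\,N\ge\frac{\sigma|F_i|}{|S|}\cdot\frac{e^{-1/2}-e^{-2}}{2\sqrt{2\pi}}\ge\frac{\sigma\beta}{11\,b_i}.\tag{2.7}$$

Just after a regular hit, $g\le2\omega-b_i$. Just before one, $g\ge b_i-2\omega$. Suppose $N\ge2$, and apply (2.3) from just after the first regular hit to just before the last. Every hit in between contributes a nonnegative term to the sum, and every regular one contributes at least $b_i$. Therefore
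$$2b_i-4\omega\le\int_0^\sigma Q_+\,dt-2b_i(N-2).$$
Put $Z=(2\sigma)^{-1}\int_0^\sigma Q_+\,dt$. Using $b_i\le\omega$, we obtain
$$b_iN\le3\omega+\sigma Z.$$
This also holds when $N=1$. Let $\rho=\Pr(N\ge1)$, which is positive by (2.7). Taking expectations on the event $N\ge1$ gives

$$\frac\beta{11}\le\rho\Big(\frac{3\omega}\sigma+E[Z\mid N\ge1]\Big).\tag{2.8}$$

We use (2.8) with two fields. First take the field of Lemma 1. Jensen's inequality in time, stationarity and (b) give
$$Ee^Z\le Ee^{Q_+/2}\le1+\sqrt e<e.$$
By Jensen's inequality again, $E[Z\mid N\ge1]\le\ln(e/\rho)$. With (c), this yields
$$\beta/11\le\rho\,\big(69\Lambda+\ln(e/\rho)\big).$$
The right side increases with $\rho$ on $(0,1]$. At $\rho=\beta/(900\Lambda)$ we have $\ln(e/\rho)=\Lambda+\ln(900\Lambda)\le8\Lambda$, so the right side is at most $77\beta/900<\beta/11$. Consequently $\rho\ge\beta/(900\Lambda)$.

Now take $w(x)=x$, which also satisfies (a). By (2.1), $\omega\le(n+1)\sigma$. Here $Q=|v|^2$ is constant along the trajectory and is at most $4n$ when $N\ge1$. Thus (2.8) gives $\beta/11\le(5n+3)\rho$, and for this field $\rho\ge\beta/(72n)$.

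Taking the better bound, the trajectory meets $F_i$ by time $\sigma$ with probability at least $\beta/(900L(c_i))$. The independent flight time exceeds $\sigma$ with probability at least $1/e$, and $900e<2500$. ∎

To combine iterations we need a spectral gap for the operator $Pf(x)=E[f(X^1)\mid X^0=x]$. The next lemma is a discrete-time counterpart of the estimate of Eberle and Lörler [2024], and we do not regard it as new in substance. We include a proof for polytopes. Kook and Vempala [2026] treat hit-and-run by a related approach through the Poincaré constant.

**Lemma 3:** *If $\tau\ge\sigma$, then $P$ is self-adjoint on $L^2(\mu)$, and $0\le\langle f,Pf\rangle\le\frac34\|f\|_2^2$ for every $f$ of mean zero.*

**Proof:** Self-adjointness follows from time reversal. By density, we may assume that $f$ is smooth with compact support in the interior of $S$.

Take smooth bounded convex domains $S_j$ decreasing to $S$. Let $\psi_j$ be the mean-zero solution of $\Delta\psi_j=f$ in $S_j$ with zero normal derivative. On a smooth convex domain, Reilly's formula gives
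$$\int_{S_j}\|D^2\psi_j\|_{HS}^2\le\int_{S_j}f^2$$
(see Eberle and Lörler [2024, Corollary 4]). Together with the Payne–Weinberger inequality, this bounds the $H^2(S_j)$ norms of the $\psi_j$ uniformly.

Let $\psi$ be a weak subsequential limit in $H^2(S)$. Since $|S_j\setminus S|\to0$, we have $\int_S\nabla\psi^T\nabla\chi=-\int_Sf\chi$ for all smooth $\chi$, and hence for all $\chi\in H^1(S)$. Thus $w=\nabla\psi$ belongs to $H^1(S)$, has divergence $f$, and has zero normal trace. Moreover $\int\|Dw\|_{HS}^2\,d\mu\le\|f\|_2^2$, and the choice $\chi=\psi$ gives $\|w\|_2\le\sigma\|f\|_2$.

Define $g$ and $Q$ from this $w$, and regard $f$ as a function of $(x,v)$. Computing normal moments gives, in $L^2(\mu\otimes\gamma)$,

$$\langle f,Q\rangle=\|f\|_2^2,\qquad\|g\|_2^2\le\sigma^2\|f\|_2^2,\qquad\|Q\|_2^2\le3\|f\|_2^2.\tag{2.9}$$

Let $U_t=e^{\mathrm itH}$ be the unitary group of the flow, with $H$ self-adjoint. Approximate $w$ in $H^1(S)$ by smooth fields $w_k$, and apply (2.3) to them on $[0,t]$. By (2.2), the expected absolute value of the jump term is at most
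$$\frac t{|S|}\sum_{j\le\ell}\int_{F_j}|a_j^Tw_k|.$$
This tends to zero by continuity of the trace. Hence $U_tg-g=\int_0^tU_sQ\,ds$. It follows that $g$ lies in the domain of $H$ and $Q=\mathrm iHg$.

Averaging $\langle f,U_tf\rangle=\langle f,\cos(tH)f\rangle$ over the exponential flight time gives
$$\langle f,Pf\rangle=\langle f,(I+\tau^2H^2)^{-1}f\rangle\ge0.$$
By the spectral theorem, the Cauchy–Schwarz inequality and (2.9),
$$\|f\|_2^4=|\langle f,Hg\rangle|^2\le\Big\langle f,\frac{\tau^2H^2}{I+\tau^2H^2}f\Big\rangle\big(\tau^{-2}\|g\|_2^2+\|Hg\|_2^2\big)\le4\|f\|_2^2\,\langle f,(I-P)f\rangle.$$
This is the upper bound. ∎

We can now state the stopping rule. Call the start *$M$-warm* if the density of $X^0$ with respect to $\mu$ is at most $M$.

**Theorem 4:** *Let $\tau\ge\sigma$, let the start be $M$-warm, and let $0<c\le1/n$ and $0<\alpha<1$. If*

$$k\ \ge\ \lceil2\ln M\rceil+32500\,\frac{L(c)}{n\,c}\,\ln\frac{2\ell}\alpha,\tag{2.10}$$

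*then, with probability at least $1-\alpha$, the first $k$ iterations identify every constraint $i\le\ell$ with $c_i\ge c$. For $c\le c_{\min}$, these are all the nonredundant constraints.*

**Proof:** We use a standard spectral argument for killed chains. Fix $i$, and let $J$ be the indicator that the first iteration meets $F_i$. Define
$$P_if(x)=E[(1-J)f(X^1)\mid X^0=x].$$
If $X^0$ has law $\mu$, time reversal shows that $(X^0,X^1,J)$ and $(X^1,X^0,J)$ have the same law. So $P_i$ is self-adjoint.

For $f\ge0$, write $f_0=f(X^0)$ and $f_1=f(X^1)$ under this stationary start. Then
$$\mathcal E:=\langle f,(I-P_i)f\rangle=\tfrac12E\big[(f_0-f_1)^2(1-J)\big]+\tfrac12E\big[(f_0^2+f_1^2)J\big].$$
Therefore $\mathcal E\ge E[f_0^2J]$. Since $f_0^2+f_1^2\ge(f_0-f_1)^2$, Lemma 3 also gives $\mathcal E\ge\frac14\operatorname{Var}_\mu f$. If $\bar f$ is the mean of $f$, the triangle inequality yields
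$$\bar f\sqrt{h_i}\le\big(E[f_0^2J]\big)^{1/2}+(\operatorname{Var}_\mu f)^{1/2}\le3\sqrt{\mathcal E}.$$
Hence $\|f\|_2^2\le(4+9/h_i)\mathcal E\le13\mathcal E/h_i$. For arbitrary $f$ we have $|\langle f,P_if\rangle|\le\langle|f|,P_i|f|\rangle$, and so
$$\|P_i\|\le1-h_i/13.$$

Let $k_0=\lceil2\ln M\rceil$. By Lemma 3, the density $d$ of $X^{k_0}$ satisfies $\|d-1\|_2\le(3/4)^{k_0}\sqrt M\le1$. The probability that the next $k-k_0$ iterations all miss $F_i$ is therefore
$$\langle d,P_i^{\,k-k_0}1\rangle\le2\exp\big(-(k-k_0)h_i/13\big).$$
The function $c/L(c)$ is increasing. Thus, if $c_i\ge c$, Theorem 2 and (2.10) bound this probability by $\alpha/\ell$. A union bound completes the proof. ∎

In applying (2.10), the unknown $\ell$ may be replaced by $m$. The threshold $c$ is chosen by the user, as $p_{\min}$ is in (1.1).

## 3. COMPUTATIONAL COST AND LOWER BOUNDS

Theorem 4 holds in any coordinates, but the cost of an iteration depends on them. Call $S$ *rounded* if $I\preceq\Sigma\preceq4I$. Every polytope has a rounded affine image, with the same nonredundant constraints and the same $c_i$.

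The Kannan–Lovász–Simonovits conjecture, now a theorem, states that the Poincaré constant of a log-concave distribution is at most an absolute constant times the largest eigenvalue of its covariance (see Bizeul, Klartag and Lehec [2026, Theorem 1.1]). So there is an absolute constant $\tau_0$ with $\sigma\le\tau_0$ for every rounded $S$. **In this section we take $\tau=\tau_0$.** The earlier bound of Klartag [2023] would permit $\tau=O(\sqrt{\ln n})$, at the price of that factor in the cost estimates.

We count real arithmetic operations and charge unit cost for a normal or exponential variate. We do not count the work of rounding or of finding a start. Given inner and outer balls, both can be done in randomized polynomial time, independently of the facet sizes; see Liu et al. [2026]. If the start is only close to an $M$-warm one in total variation, a coupling shows that the two runs agree except with probability equal to that distance.

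Let $\kappa=|\partial S|/|S|$.

**Theorem 5:** *Let $S$ be rounded and the start $O(1)$-warm. Then $\sqrt n/3\le\kappa\le n$, and:*

*(a) $k$ iterations take an expected $O(k\kappa)$ line searches and $O(mn(k+\ell))$ operations.*

*(b) With $\Lambda=\ln(e/(\kappa p_{\min}))$, a run of*
$$O\Big(\frac{\Lambda}{\kappa\,p_{\min}}\ln\frac\ell\alpha\Big)$$
*iterations identifies all nonredundant constraints with probability at least $1-\alpha$. Its expected number of line searches is $O\big(\Lambda\,p_{\min}^{-1}\ln(\ell/\alpha)\big)$.*

**Proof:** By (2.1), $b_j\ge1$ for every $j\le m$. Hence $n|S|=\sum_{i\le\ell}b_i|F_i|\ge|\partial S|$, which gives $\kappa\le n$.

Let $R$ be the radius of a ball of volume $|S|$. The centered ball has the least second moment among sets of that volume, so $nR^2/(n+2)\le\operatorname{tr}\Sigma\le4n$. The isoperimetric inequality gives $\kappa\ge n/R\ge\sqrt n/3$.

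By (2.2), a stationary iteration has $1+\tau\kappa/\sqrt{2\pi}$ line searches on average. An $M$-warm start multiplies the expectation of any nonnegative function of the run by at most $M$.

For the operation count we use the bookkeeping of Chalkis et al. [2021]. Let $A$ have rows $a_j^T$. Compute $Ax$ and $Av$ at the start of each iteration, at cost $O(mn)$. Each line search and reflection then costs $O(m)$, provided $Aa_i$ is available. That vector is computed once, when constraint $i$ is first met. This proves (a).

Since $nc_i=b_i\kappa p_i\ge\kappa p_{\min}$, Theorem 4 applies with $c=\kappa p_{\min}/n$. This proves (b). ∎

At the price of logarithms, the term $mn\ell$ can be removed. We adapt the idea of Mangoubi and Vishnoi [2019] of examining a constraint only when it could have become active.

**Theorem 6:** *Let $S$ be rounded and the start $M$-warm, with $M=O(1)$. For $0<\alpha<1$ put*
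$$B=2\sqrt{\ln\big(Mkm(2+\tau n)/\alpha\big)}.$$
*There are an implementation and an event $\mathcal G$ of probability at least $1-\alpha$ on which it reproduces $k$ iterations exactly. Its operation count $W$ satisfies*
$$E[W\,1_{\mathcal G}]=O\big(km(n+\ln m)B\ln n\big).$$

**Proof:** Let $\mathcal G$ be the event that $|a_j^Tv|\le B$ for every $j$ and every velocity in the exact run. Fix $j$ and one stationary iteration. The initial velocity violates the bound with probability at most $2e^{-B^2/2}$. By (2.2) and the Cauchy–Schwarz inequality, the expected number of reflected velocities that violate it is at most $\tau\kappa e^{-B^2/4}$. A union bound gives $\Pr(\mathcal G)\ge1-\alpha$.

Write $s_j(x)=b_j-a_j^Tx$. Keep the constraints in a priority queue. A constraint inserted at time $t$ receives the deadline $t+s_j(x_t)/B$. On $\mathcal G$ it cannot be hit before that deadline. Rebuild the queue at the start of each iteration.

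In a line search, begin with the candidate end time $t^*=T$. While the earliest deadline is at most $t^*$, remove that constraint, and lower $t^*$ if the current ray crosses its hyperplane outward at an earlier time. After the reflection, reinsert the removed constraints. On $\mathcal G$ this finds the true end of the segment. It removes exactly the constraints whose deadlines have been reached by then. Each insertion and removal costs $O(n+\ln m)$.

We count the insertions of constraint $j$ in one iteration. The intervals from insertion to deadline have disjoint interiors, and all but the last lie in $[0,T]$. During an interval begun with slack $s$, the slack stays at most $2s$. Let $N_j$ count the hits in
$$\Gamma_j=\{y\in\partial S\mid s_j(y)<b_j/n\}.$$
Then on $\mathcal G$ the number of insertions is at most

$$2+N_j+2B\int_0^T\frac{dt}{\max\{s_j(x_t),\,b_j/n\}}.\tag{3.1}$$

The function $r\mapsto\mu(s_j>rb_j)$ is log-concave by the Brunn–Minkowski inequality. It equals $1$ at $r=0$ and is at least $1/e$ at $r=1$ by Grünbaum's inequality. Hence

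$$\mu(s_j\le rb_j)\le1-e^{-r}\le r\qquad(0\le r\le1).\tag{3.2}$$

The integral in (3.1) therefore has stationary expectation at most $\tau(1+\ln n)/b_j\le\tau(1+\ln n)$.

Since every $b_i\ge1$, the set $\{ry\mid y\in\Gamma_j,\ 1-1/n\le r\le1\}$ has volume at least $|\Gamma_j|/(2n)$. On this set $s_j\le2b_j/n$. So (3.2) gives $|\Gamma_j|\le4|S|$, and (2.2) gives $EN_j\le2\tau$. Summing (3.1) over constraints and iterations proves the bound. ∎

For example, take $\alpha=1/20$ in Theorems 4 and 6, and abort when the work exceeds ten times the stated expectation bound. Given a rounded polytope, an $O(1)$-warm start and a number $c\le c_{\min}$, this classifies all constraints correctly with probability at least $4/5$. It uses $m/c$ operations times a polynomial in $\ln(m/c)$. When $c$ is of order $1/n$, this is nearly linear in the number of entries of $A$.

We next show that the factor $L$ in Theorem 4 cannot be dropped. Below, $\asymp$ denotes equality up to absolute constant factors.

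**Theorem 7:** *For every sufficiently large integer $q$ and every $n\ge2q+2$, there is a polytope with $\Sigma=I$, $\ell=2n$ and $L(c_{\min})\asymp q$ that has the following property. If $k$ iterations, started from $\mu$ with $\tau=\tau_0$, identify all facets with probability at least $1-\alpha$, then*
$$k+1=\Omega\Big(\frac{L(c_{\min})}{n\,c_{\min}}\ln\frac1\alpha\Big).$$

**Proof:** Let $d=n-2$. In the variables $(s,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^d$, consider
$$s\ge0,\qquad y\ge0,\qquad s-q+1\le qy\le q-s,\qquad|z_j|\le\tfrac12(1-s/d)\quad(j\le d).$$
The projection onto $(s,y)$ is the quadrilateral with vertices $(0,0)$, $(q-1,0)$, $(q-\frac12,\frac1{2q})$ and $(0,1)$. The fiber over $(s,y)$ has volume $\phi(s)=(1-s/d)^d$, and $1\le-\phi'/\phi\le2$ on $[0,q]$.

It follows that $|S|\asymp1$ and $Es^2=O(1)$. Also, the density of $(s,y)$ is bounded below by a positive constant on $[0,1]\times[0,\frac12]$. The distance from the centroid to a facet hyperplane is the mean of its normalized slack. By this density bound and the symmetry in $z$, each such distance is $\Omega(1)$.

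Let $F_i$ be the facet $qy=s-q+1$. Its area is $\asymp\phi(q)$, and its normalized slack is at most $2$. Every other facet has area $\Omega(1)$. As $e^{-2q}\le\phi(q)\le e^{-q}$, for large $q$ we get
$$nc_{\min}=nc_i\asymp\phi(q),\qquad L(c_{\min})\asymp q.$$
Where $s\ge q-2$ we have $y\le2/q$, so $\mu(s\ge q-2)=O(\phi(q)/q)$.

Now apply an affine map that makes $\Sigma=I$. The $c_j$ are unchanged, and $s$ becomes an affine function with $|\nabla s|^2=\operatorname{Var}s=O(1)$. The function $\chi=\min\{1,(s-q+2)_+\}$ equals $1$ on $F_i$. Along a trajectory that meets $F_i$, the initial value of $\chi$ plus its total variation is thus at least $1$. By stationarity,
$$h_i\le(1+\tau|\nabla s|)\,\mu(s\ge q-2)=O\big(nc_{\min}/L(c_{\min})\big).$$

For even $k$, the spectral theorem and Jensen's inequality give $\langle1,P_i^k1\rangle\ge(1-h_i)^k$. The probability of missing $F_i$ decreases with $k$, and $h_i\le1/2$ for large $q$. So for every $k$ that probability is at least $e^{-2h_i(k+1)}$. It must be at most $\alpha$, which proves the claim. ∎

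When $\alpha\le1/\ell$, this matches (2.10) with $M=1$ up to a constant factor.

Finally, we compare with the algorithm of Smith and Telgen. It draws a unit direction $D$, identifies the constraints at both ends of the chord through the current point, and moves to a uniform point of that chord.

**Theorem 8:** *Let $S=[0,1]^n$, and suppose the direction law satisfies $E\sum_jD_j^4\le3/n$. Started from $\mu$, the algorithm of Smith and Telgen identifies in $k\ge1$ iterations an expected fraction at most $6(k/n^2)^{1/3}$ of the facets. In particular, it needs $k\ge n^2/1728$ to identify them all with probability $1/2$.*

**Proof:** Given $D$, the distance from a uniform point to the boundary in direction $D$ exceeds $t$ with probability
$$\prod_j(1-t|D_j|)_+\le\exp\Big(-t\sum_j|D_j|\Big).$$
The same holds for $-D$. Hence the chord length $R$ satisfies
$$E[R^2\mid D]\le8\Big(\sum_j|D_j|\Big)^{-2}\le8\sum_jD_j^4,$$
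where the last step is Hölder's inequality. So $ER^2\le24/n$.

Fix the facet $x_i=0$; the opposite facet is treated in the same way. Let $\Pi_D$ average a function over each chord in direction $D$ that misses the facet, and set it to zero on the other chords. This is an orthogonal projection in $L^2(\mu)$. Thus $K=E\,\Pi_D$ satisfies $0\preceq K\preceq I$. The probability of identifying the facet within $k$ iterations is $\langle1,(I-K^k)1\rangle$.

For $\delta>0$, let $f=\min\{1,x_i/\delta\}$. Then $\|1-f\|_2^2\le\delta/3$, and $|f-\Pi_Df|\le R|D_i|/\delta$ on both kinds of chord. Since $0\preceq I-K^k\preceq I$ and $I-K^k\preceq k(I-K)$,
$$\langle1,(I-K^k)1\rangle\le2\|1-f\|_2^2+2k\langle f,(I-K)f\rangle\le\frac{2\delta}3+\frac{2k}{\delta^2}E[R^2D_i^2].$$
Averaging over the $2n$ facets gives at most $2\delta/3+48k/(n\delta)^2$. Take $\delta=6(k/n^2)^{1/3}$. ∎

The hypothesis holds for hypersphere directions, where the expectation is $3/(n+2)$. It also holds for directions along an orthonormal basis with entries of size at most $\sqrt{2/n}$, such as the discrete cosine basis. This covers coordinate directions on a suitably rotated cube.

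For a cube, $p_i=c_i=1/(2n)$, so (1.1) predicts $O(n\ln n)$ iterations at fixed $\alpha$. Theorem 8 refutes that prediction for these direction laws. On a rounded cube with a uniform start, Theorems 4 and 5 show that reflected search needs only $O(\ln n)$ iterations and an expected $O(n\ln n)$ line searches.

## 4. CONCLUSION

Reflecting the search line gives a stopping rule that holds for the sequence the algorithm actually generates. Under the assumptions of Theorem 4 with a constant-warm start, the number of iterations is below the independent benchmark $c_{\min}^{-1}\ln(\ell/\alpha)$ by a factor of order $n/L(c_{\min})$. For rounded polytopes, the expected number of line searches is at most a logarithmic factor above the figure that Smith and Telgen obtained by assuming independence.

The constant in (2.10) has not been optimized, so the gain is asymptotic in $n$, and we report no experiments. The cost bounds assume rounding and a warm start, and that preprocessing can dominate when all facets are large. When some facets are extremely small and must all be found, exact methods based on linear programming remain preferable. Theorem 7 concerns only the present algorithm. It leaves open whether a method that favors the outlying parts of the polytope could remove the factor $L$.
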